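\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{model}{Model}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Manipulability of Cournot players with unit-elastic demand and quadratic costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Su studied Cournot games with price $1/Q$, quadratic costs and four types of myopic players. We ask how much a far-sighted firm with a convex cost can earn against each type. The benchmark is the Stackelberg profit, which it earns against a rational player. In a duopoly, it can take almost the whole market revenue from a boundedly rational player. For suitable costs, it earns an arbitrarily large multiple of the Stackelberg profit against an adaptive player. The least informed type, the local monopolistic approximation (LMA) player, cannot be manipulated: over any horizon, no output plan beats the Stackelberg profit by more than a constant in total. The same holds against any number of LMA players with different quadratic costs, provided that, at the Stackelberg point, either none of them has more than half of the market or the far-sighted firm is inactive. An LMA duopolist with a linear cost loses this protection completely.
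\end{abstract}

\section{Models}

A homogeneous good is supplied by firm $0$ and by $m\ge1$ rivals. At period $t$, firm $0$ produces $x(t)\ge0$ and rival $i$ produces $q_i(t)$, with $q_i(0)>0$. The total supply is $Q=x+\sum_iq_i$ and the price is $1/Q$, so the revenue of a firm equals its market share. A firm that produces nothing has no revenue. Rival $i$ has the cost $c_iq_i^2$ with $c_i>0$. The cost $C:[0,\infty)\to[0,\infty)$ of firm $0$ is convex, nondecreasing and not identically zero, with $C(0)=0$. Its profit is
$$\Pi(t)=\frac{x(t)}{Q(t)}-C(x(t)).$$

Li and Su \cite{LS} considered nine duopolies formed from four types of players, and showed that with quadratic costs the equilibrium is locally stable in all of them. Stability therefore does not separate the types. However, none of these players looks beyond one period. We let firm $0$ be a \emph{strategic player}, which knows the rules of its rivals and may choose any sequence $x(0),x(1),\dots$. Its \emph{long-run value} is
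$$\Lambda=\sup_{x(\cdot)}\ \limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\Pi(t).$$
Our question is how $\Lambda$ depends on the type of the rivals.

A \emph{rational player} responds optimally to the current outputs of the others. Its first order condition is $Q-q_i=2c_iq_iQ^2$.

\begin{model}[SR]
All rivals are rational, so that
$$\frac{q_i(t)}{Q(t)}=\frac1{1+2c_iQ(t)^2},\qquad i=1,\dots,m.$$
\end{model}

In this model the share and the output of firm $0$ are
\begin{equation}\label{eq:phi}
\varphi=1-\sum_i\frac1{1+2c_iQ^2},\qquad x=Q\varphi .
\end{equation}
Both increase with $Q$ on the range where $\varphi\ge0$, so \eqref{eq:phi} defines a function $\varphi(x)$ on $[0,\infty)$. Hence $\Lambda$ equals the \emph{Stackelberg profit}
$$V=\max_{x\ge0}\,[\varphi(x)-C(x)]<1 .$$
We fix a maximizer $x^*$ and call the corresponding outputs the \emph{Stackelberg point}. If $m=1$, then
\begin{equation}\label{eq:phi1}
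2c_1x^2=\frac{\varphi^3}{1-\varphi}.
\end{equation}
In this case $\varphi$ is concave with infinite slope at $0$, and $x^*>0$.

A \emph{boundedly rational player} \cite{Puu} responds optimally to the previous period, and an \emph{adaptive player} moves only part of the way to this response. We consider these two types for $m=1$. The best response $R(x)$ is the positive root of $x=2c_1R(x+R)^2$, extended continuously by $R(0)=0$.

\begin{model}[SB]
$q_1(t+1)=R(x(t))$.
\end{model}

\begin{model}[SA]
$q_1(t+1)=(1-K)q_1(t)+KR(x(t))$, where $K\in(0,1)$.
\end{model}

A \emph{local monopolistic approximation} (LMA) player \cite{BNS} does not know the demand curve. It replaces the curve by its tangent at the last observed point, expects the others to repeat their outputs, and maximizes the resulting profit.

\begin{model}[SL]
All rivals are LMA players, so that
\begin{equation}\label{eq:lma}
q_i(t+1)=\frac{q_i(t)+Q(t)}{2\,(1+c_iQ(t)^2)},\qquad i=1,\dots,m.
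\end{equation}
\end{model}

We call the rivals \emph{non-manipulable} if, for all positive initial outputs,
\begin{equation}\label{eq:nm}
\sup_{x(\cdot)}\sum_{t=0}^{T-1}\Pi(t)=TV+O(1)\qquad(T\to\infty).
\end{equation}
Our main results, Theorems \ref{th:one} and \ref{th:many}, prove \eqref{eq:nm} and $\Lambda=V$ for Model SL when $m=1$, and for any $m$ when no rival has more than half of the market at the Stackelberg point. Theorems \ref{th:sb} and \ref{th:sa} show that Models SB and SA behave very differently. For two firms with the same quadratic cost, for instance, $\Lambda$ equals $3/8$, $1$ and $3/8$ against a rational, a boundedly rational and an LMA rival, respectively.

The studies of the LMA rule known to us, such as \cite{BNS,CN,LS}, concern stability and bifurcations when all firms are myopic. The closest earlier work on manipulation is by Schipper \cite{Sch}, who studied the optimal control of a myopic best responder and found a Cournot duopoly in which it is cyclic. For finite games, Deng, Schneider and Sivan \cite{DSS} proved that a learner with sublinear swap regret holds its opponent to the Stackelberg value. Mansour et al.\ \cite{MMSS} proved that this property is necessary if the guarantee is to hold in every game. These results do not cover \eqref{eq:lma}, which has linear regret even against constant outputs (see Section \ref{sec:one}).

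\section{Method Description}

We bound the profit by means of a storage function. This device is due to Willems \cite{Wil}, and it is a standard way of proving that a steady state is optimal on average \cite{AAR}. The difficulty is to find a function that works globally for \eqref{eq:lma}. We describe the method for Model SL in four steps and then apply it to the simplest case.

\medskip
Step 1. We remove the cost function. Total supply at the Stackelberg point is positive, and we take it as the unit of quantity. This rescales $c_i$ and $C$ but preserves the form of the model. Let $\sigma_i\in(0,1)$ be the share of rival $i$ at this point, so that $2c_i=(1-\sigma_i)/\sigma_i$. Put
$$Y=\sum_i\sigma_i,\qquad a=1-Y=x^*,\qquad S=\sum_i\sigma_i(1-\sigma_i).$$
By \eqref{eq:phi}, $\varphi(a)=a$ and $\varphi'(a)=2S/(a+2S)$. Since $a$ maximizes $\varphi-C$ and $C$ is convex, we have $C(x)\ge C(a)+\varphi'(a)(x-a)$ for all $x\ge0$. Writing $s=x/Q$ for the actual share of firm $0$, we get
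\begin{equation}\label{eq:loss}
\Pi\le V-\frac{L}{a+2S},\qquad L=a(a-s)+2Ss(Q-1).
\end{equation}

Step 2. Let $q$ be the vector of the rivals' outputs and $q'$ its successor under \eqref{eq:lma}. Suppose that a function $G$ is bounded below and satisfies
\begin{equation}\label{eq:store}
L+G(q)-G(q')\ge0\qquad\text{for all }q>0,\ x\ge0 .
\end{equation}
Summing over time, we find that every plan satisfies
$$\sum_{t=0}^{T-1}\Pi(t)\le TV+\frac{G(q(0))-\inf G}{a+2S}.$$

Step 3. The matching lower bound always holds. If $a=0$, then $V=0$ and firm $0$ can stay out. If $a>0$, let it choose $x(0)$ so large that $q_i(1)<\sigma_i$ for all $i$, and afterwards keep $Q(t)=1$. Then
$$\sigma_i-q_i(t+1)=\frac{\sigma_i}{1+\sigma_i}\,(\sigma_i-q_i(t)),\qquad t\ge1 .$$
Thus $x(t)>a$, so the plan is feasible, and $\Pi(t)\to V$ geometrically. Consequently \eqref{eq:store} implies both \eqref{eq:nm} and $\Lambda=V$.

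\medskip
Step 4. We compute the increments of $q_i$ and $1/q_i$. Consider one rival and drop its index. Let $\mu=q/Q\in(0,1]$ be its actual share, and put
$$\tau=\frac\mu\sigma,\quad \delta=\tau-1,\quad \xi=Q-1,\quad w=Q^2-1,\quad M=2\sigma+(1-\sigma)Q^2 .$$
Note that $2Q\xi=w+\xi^2$. Rule \eqref{eq:lma} reads $q'=\sigma(1+\mu)Q/M$. Define
\begin{equation}\label{eq:UW}
\begin{split}
U&=\frac{1+\sigma}{\sigma}\,Q\,(q-q')=(1+\sigma)\,Q^2\Big(\tau-\frac{1+\mu}M\Big),\\
W&=\sigma(1+\sigma)\,Q\,\Big(\frac1q-\frac1{q'}\Big)=(1+\sigma)\Big(\frac1\tau-\frac M{1+\mu}\Big).
\end{split}
\end{equation}
Since $M=1+\sigma+(1-\sigma)w$, these can be rewritten as
\begin{equation}\label{eq:UW2}
U=Q^2\delta+\frac{(1-\sigma)(1+\mu)Q^2w}{M},\qquad W=H-\delta-\frac{(1-\sigma^2)w}{1+\mu},
\end{equation}
where
$$H=\frac{\delta^2}\tau\Big(1+\frac\sigma{1+\mu}\Big).$$
Adding them gives
\begin{equation}\label{eq:J}
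J:=U+W-\delta w=H+\frac{\sigma(1-\sigma)}{(1+\mu)M}\Big[(2\tau+\mu\tau+\sigma)w^2+(2+\sigma+\mu)\delta w\Big].
\end{equation}

\begin{lemma}\label{lem:J}
We have $J\ge0$, with equality only if $\mu=\sigma$ and $Q=1$.
\end{lemma}

\begin{proof}
The bracket in \eqref{eq:J} is at least $-(2+\sigma+\mu)^2\delta^2/(4\tau(2+\mu))$, and $M\ge2\sigma$. Hence
$$J\ge\frac{\delta^2}\tau\Big(1-\frac{(3+\mu)^2}{8(1+\mu)(2+\mu)}\Big),$$
which is positive if $\delta\ne0$. If $\delta=0$, then $J$ is a positive multiple of $w^2$.
\end{proof}

To illustrate the method, suppose that $a=0$. Then $\sum_i\sigma_i\delta_i=-s$. For the function $G=S\sum_i(1+\sigma_i)(q_i+\sigma_i^2/q_i)$ we obtain
\begin{equation}\label{eq:entry}
Q\,[L+G(q)-G(q')]=2SsQ\xi+S\sum_i\sigma_i(J_i+\delta_iw)=S\sum_i\sigma_iJ_i+Ss\xi^2\ge0 .
\end{equation}
This proves the following result.

\begin{proposition}\label{pr:entry}
For Model SL with any $c_1,\dots,c_m>0$, if $x^*=0$, then the rivals are non-manipulable. In other words, if entry is unprofitable for a Stackelberg leader, then the cumulative profit of the entrant is bounded above uniformly over all plans and horizons.
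\end{proposition}

\section{Manipulability Analysis}

\subsection{Model SL with One Rival}\label{sec:one}

Let $m=1$ and $d=2c_1=(1-\sigma)/\sigma$. Then $L=S\,[\delta+2(1-\mu)\xi]$. We take
$$G(q)=S\,(4q-\lambda\log q),\qquad\lambda=1+5\sigma,$$
which is bounded below. By \eqref{eq:lma}, $(1-\mu)Q=x=2(q'-q)+dq'Q^2$. Therefore $L+G(q)-G(q')=S\,F(\mu,Q)$, where
$$F(\mu,Q)=p\mu-3+(1+\mu)h+\lambda\log\frac{1+\mu}{\mu(2+z)}$$
with
$$p=2+\frac1\sigma,\qquad z=dQ^2,\qquad h=\frac{2zQ}{2+z}.$$
We have $F(\sigma,1)=0$, and we show that this is the minimum of $F$ over all $\mu,Q>0$.

For fixed $Q$, the function $F$ is strictly convex in $\mu$. Its minimizer $\mu(Q)$ is the positive root of
\begin{equation}\label{eq:mu}
\mu(1+\mu)(p+h)=\lambda ,
\end{equation}
and $\mu(1)=\sigma$. Along this curve,
$$\frac{\mathrm d}{\mathrm dQ}F(\mu(Q),Q)=\frac{2dQ}{2+z}\,(\Psi(Q)-\lambda),\qquad \Psi(Q)=(1+\mu(Q))\,Q\,\frac{6+z}{2+z},$$
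and $\Psi(1)=\lambda$. It thus suffices to show that $\Psi$ is increasing. Implicit differentiation of \eqref{eq:mu} gives
$$\frac{\mathrm d\log\Psi}{\mathrm d\log Q}=\frac{6+z}{2+z}\left[\frac{12+z^2}{(6+z)^2}-\frac\mu{1+2\mu}\cdot\frac h{p+h}\right].$$
The first term in the bracket is at least $1/4$, because $4(12+z^2)-(6+z)^2=3(z-2)^2$. Since $p>3$ and $\lambda<6$, equation \eqref{eq:mu} yields
$$\frac h{p+h}=1-\frac{p\mu(1+\mu)}\lambda<1-\frac\mu2 .$$
So the second term is less than $\mu(1-\mu/2)/(1+2\mu)$, which is less than $1/4$ because $2\mu^2-2\mu+1>0$. This establishes \eqref{eq:store} and proves the following theorem.

\begin{theorem}\label{th:one}
For Model SL with $m=1$, the rival is non-manipulable and $\Lambda=V$, for every $c_1>0$ and every cost $C$ as in Section 1.
\end{theorem}

The theorem tells us when a firm in Model LL of \cite{LS}, where both duopolists are LMA players, would wish to abandon its rule.

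\begin{corollary}
Let two firms have the costs $c_0x^2$ and $c_1q^2$ and positive initial outputs, and let their payoffs be the upper limits of their average profits. The pair of LMA rules is a Nash equilibrium of the repeated game if and only if $c_0=c_1$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:entry} to the two LMA firms and an outsider that never produces. The function $G$ has compact sublevel sets in the open quadrant, and by Lemma \ref{lem:J} it decreases strictly except at the Cournot equilibrium. So the play converges to this equilibrium, and the payoffs are the Cournot profits.

By Theorem \ref{th:one}, the best deviation of firm $0$ earns the maximum of the concave function $\varphi(x)-c_0x^2$. At the Cournot output this function equals the Cournot profit. If $\nu$ is the share of firm $1$ there, then $\varphi'(x)=2\nu/((1+2\nu)Q)$ and $2c_0x=\nu/Q$. These agree if and only if $\nu=1/2$, that is, $c_0=c_1$. The same argument applies to firm $1$.
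\end{proof}

The static fact used at the end, that commitment has no value in a symmetric two-player contest, goes back to Dixit \cite{Dix}.

Theorem \ref{th:one} is not a consequence of low regret. For $c_1=1/2$, the pair $(x,q)$ can alternate between $(10/17,\,7/17)$ and $(26/17,\,8/17)$. At the first point the LMA firm earns $189/578<0.327$, whereas the output $8/17$ would earn $868/2601>0.333$. Its regret against this constant output therefore grows linearly.

The shape of the rival's cost also matters. With a linear cost $c_1q$, as in \cite{CN}, the LMA rule becomes $q'=\max\{0,(q+Q-c_1Q^2)/2\}$.

\begin{proposition}
For Model SL with $m=1$, if the rival's cost is replaced by $c_1q$, then $\Lambda=1$.
\end{proposition}

\begin{proof}
Let $0<\varepsilon\le1/2$. Firm $0$ repeats the block $x_0=2/c_1$, $x_j=\varepsilon^{N+1-j}$ for $j=1,\dots,N$. The output $x_0$ forces $q'=0$, and $q'\le q+x/2$ always holds. So the output that meets $x_j$, for $j\ge1$, is at most $\frac12\sum_{1\le i<j}x_i\le\varepsilon x_j$. The average profit is at least
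$$\frac N{(N+1)(1+\varepsilon)}-C(\varepsilon)-\frac{C(2/c_1)}{N+1},$$
which tends to $1$ as $N\to\infty$ and $\varepsilon\to0$. No profit exceeds $1$.
\end{proof}

\subsection{Model SL with Many Rivals}

Now let $m$ be arbitrary and assume that $\sigma_i\le1/2$ for all $i$. For small rivals, \eqref{eq:lma} is close to the cobweb rule $q_i'=1/(2c_iQ)$, whose free oscillations are not damped. We must show that firm $0$ cannot profit from exciting them. We begin with two further estimates for a single rival. Define $E=W+Q\delta+2(1-\sigma)Q\xi$. By \eqref{eq:UW2} and \eqref{eq:UW},
\begin{align}
E&=H+\delta\xi+(1-\sigma)\xi^2+\frac{\sigma(1-\sigma)\delta}{1+\mu}\,w\label{eq:E1}\\
&=\frac{(1-\sigma)(1-\sigma+2\mu)}{1+\mu}\,Q^2+(\tau-3+2\sigma)\,Q+\frac{(1+\sigma)(1-\mu)}{\tau(1+\mu)}.\label{eq:E2}
\end{align}

\begin{lemma}\label{lem:E}
Let $\sigma\le1/2$ and $0<\mu\le1$. Then
\begin{itemize}
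\item[(i)] $E\ge0$ for all $Q>0$;
\item[(ii)] $J\ge\delta^2/\tau+\sigma^2\xi^2$ for all $Q\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\tau_0=3-2\sigma$. If $\tau\ge\tau_0$, all coefficients in \eqref{eq:E2} are nonnegative. For $\tau<\tau_0$ we use the discriminant of $E$, which is the same in the variables $Q$ and $\xi$. By \eqref{eq:E1} it equals $-\delta^2\,\Gamma(\tau)/(\tau(1+\mu)^2)$, where
$$\Gamma(\tau)=4(1-\sigma)(1-\sigma+2\sigma\tau)(1+\sigma+\sigma\tau)-\tau\,(1+2\sigma-2\sigma^2+\sigma\tau)^2 .$$
The coefficients of $\tau^3$ and $\tau^2$ are $-\sigma^2$ and $-2\sigma(1-2\sigma+2\sigma^2)$, so $\Gamma$ is concave on $[0,\infty)$. Also $\Gamma(0)>0$. At $\tau=\tau_0$ we have $\delta\ne0$ and $1-\mu=(1-\sigma)(1-2\sigma)\ge0$. The middle coefficient of \eqref{eq:E2} vanishes there, so the discriminant is nonpositive and $\Gamma(\tau_0)\ge0$. Hence $\Gamma\ge0$ on $[0,\tau_0]$, and $E\ge0$.

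(ii) Put $\theta=(1-\sigma)w/M\ge0$. By \eqref{eq:J},
$$\frac{1+\mu}\sigma\Big(J-\frac{\delta^2}\tau\Big)=\frac{\delta^2}\tau+(2+\sigma+\mu)\delta\theta+(2\tau+\mu\tau+\sigma)\theta w .$$
The first two terms on the right add up to at least $-\tau\theta w$. This is trivial if $\delta\ge0$. If $\delta<0$, then $\mu<\sigma$, so their sum is at least $-\tau(1+\sigma)^2\theta^2$, and $(1+\sigma)^2\theta\le w$ because $M\ge1+\sigma$. The right side is therefore at least $(\tau+\sigma)\theta w\ge\sigma(1+\mu)\theta w$. Finally, $\theta w=\xi^2(1-\sigma)(Q+1)^2/M\ge\xi^2$, since $(1-\sigma)(2Q+1)\ge2\sigma$.
\end{proof}

Our storage function is
$$G(q)=\sum_i(1+\sigma_i)\Big(Yq_i+\frac{\sigma_i^2}{q_i}\Big).$$
To verify \eqref{eq:store}, it is convenient to count every rival with a real multiplicity $f\ge1$. Write $\av X=f\sum_iX_i$, and in the rest of this argument set
$$Y=\av\sigma,\quad S_2=\av{\sigma^2},\quad S=Y-S_2,\quad a=1-Y,\quad s=1-\av\mu,$$
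\begin{equation}\label{eq:Z}
Z=Q\,[a(a-s)+2Ss\xi]+\av{\sigma(YU+W)} .
\end{equation}
For $f=1$ these agree with the earlier definitions, and $Z=Q\,[L+G(q)-G(q')]$. We prove $Z\ge0$ in four steps.

\medskip
Step 1. We reduce to two boundary cases. Substituting $YU+W=Y(J+\delta w)+aW$ and $a-s=\av{\sigma\delta}$ into \eqref{eq:Z}, we get
\begin{equation}\label{eq:Z2}
Z=Y\av{\sigma J}+\av{\sigma\delta}(S_2w-S\xi^2)+a\av{\sigma E}.
\end{equation}
Keep $Q$, $\sigma_i$ and $\mu_i$ fixed and vary $f$. The first two terms are proportional to $f^2$, and the last equals
$$f^2\Big(\frac1f-\sum_i\sigma_i\Big)\sum_i\sigma_iE_i .$$
By Lemma \ref{lem:E}(i), $Z/f^2$ is nonincreasing in $f$. So it suffices to prove $Z\ge0$ for
$$f=\frac1{\max\{\sum_i\sigma_i,\ \sum_i\mu_i\}}\ge1 .$$
For this $f$ we have $a,s\ge0$, and at least one of them is zero.

\medskip
Step 2. Let $a=0$, so that $Y=1$ and $Z=\av{\sigma J}+s(S\xi^2-S_2w)$. For $Q\le1$ this is nonnegative by Lemma \ref{lem:J}. Let $Q\ge1$. The Cauchy--Schwarz inequality gives $\av{\sigma\delta^2/\tau}\ge s^2/\av\mu\ge s^2$ and $\av{\sigma^3}\ge S_2^2$. Moreover $S\ge S_2$, because $\sigma_i\le1/2$. By Lemma \ref{lem:E}(ii),
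$$Z\ge s^2+S_2^2\xi^2-2sS_2\xi\ge0 .$$

Step 3. Let $s=0$ and $Q\ge1$. Then $\av{\sigma\delta}=a$, and \eqref{eq:E1} and \eqref{eq:Z2} give
$$Z=Y\av{\sigma J}+a\av{\sigma H}+a^2\xi+aw\av{\sigma^2\Big(1+\frac{(1-\sigma)\delta}{1+\mu}\Big)} .$$
Every term is nonnegative, since $\delta_i>-1$.

\medskip
Step 4. Let $s=0$ and $Q\le1$, so that $Z=a^2Q+\av{\sigma(YU+W)}$. We bound $Z$ below by an affine function of $v=Q^2$ and check its two endpoints. For each rival put
$$\rho=\frac{1+\mu}{1+\sigma},\qquad r=\max\{1,\sqrt\rho\}\in[1,\sqrt2],\qquad D=Y(1-\sigma)\rho .$$
Since $f\ge1$, we have $\sigma\le Y\le1$. Define $\gamma\in[0,1]$ by
\begin{equation}\label{eq:gamma}
\sqrt D\,(1-\gamma)=\min\big\{\sqrt D,\ (2-r)\sqrt{Y-\sigma}\big\}.
\end{equation}
As $M/v=1-\sigma+2\sigma/v$, the Cauchy--Schwarz inequality gives
$$\frac vM\le\frac1{(1+\sigma)^2}\Big[(1-\sigma)(1-\gamma)^2+\frac{(2\sigma+(1-\sigma)\gamma)^2}{2\sigma}\,v\Big].$$
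At $v=1$ the right side exceeds the left by $(1-\sigma)\gamma^2/(2\sigma(1+\sigma))$. Insert this bound into the formula \eqref{eq:UW} for $U$, and replace $a^2Q$ by $a^2v$. We obtain $Z\ge\ell(v)$ with $\ell$ affine in $v$. At $Q=1$ we have $J=E=H$, and so $Z=\av{\sigma H}$ by \eqref{eq:Z2}. Therefore
$$\ell(0)=\av{\frac{\sigma^2(1-\mu)}{\mu\rho}}-\av{\sigma D(1-\gamma)^2},\qquad
\ell(1)=\av{\sigma H}-\av{\frac{1+\sigma}2D\gamma^2}.$$

We first show that $\ell(0)\ge0$. Let $n_{ij}=f$ for $i\ne j$ and $n_{ii}=f-1$. These numbers are symmetric and nonnegative, and they satisfy $\sum_jn_{ij}\mu_j=1-\mu_i$ and $\sum_jn_{ij}\sigma_j=Y-\sigma_i$. Hence
\begin{align*}
\av{\frac{\sigma^2(1-\mu)}{\mu\rho}}
&\ge f\sum_{i,j}n_{ij}\frac{\sigma_i^2\mu_j}{r_i^2\mu_i}
\ge f\sum_{i,j}n_{ij}\frac{\sigma_i\sigma_j}{r_ir_j}\\
&\ge f\sum_{i,j}n_{ij}\sigma_i\sigma_j\Big(\frac1{r_i}+\frac1{r_j}-1\Big)
=\av{\sigma(Y-\sigma)\frac{2-r}r}.
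\end{align*}
The second inequality applies the arithmetic--geometric mean inequality to the terms $(i,j)$ and $(j,i)$, and the third uses $r_i,r_j\ge1$. Since $(2-r)/r\ge(2-r)^2$, it follows from \eqref{eq:gamma} that $\ell(0)\ge0$.

We now show that $\ell(1)\ge0$. Put $P=\sqrt{Y(1-\sigma)}+\sqrt{Y-\sigma}$ and $e=\max\{0,\mu-\sigma\}$, so that $r^2-1=e/(1+\sigma)$. By \eqref{eq:gamma},
$$0\le\sqrt D\,\gamma\le r\sqrt{Y(1-\sigma)}-(2-r)\sqrt{Y-\sigma}=\frac{\sigma a}P+(r-1)P .$$
Squaring, we get
\begin{equation}\label{eq:three}
\frac{1+\sigma}2D\gamma^2\le\frac{(1+\sigma)\sigma^2a^2}{2P^2}+\frac{\sigma ae}{r+1}+\frac{P^2e^2}{2(1+\sigma)(r+1)^2}.
\end{equation}
The three terms are estimated as follows.
\begin{itemize}
\item Since $\sigma\le1/2$, we have $\sigma(1+\sigma)\le3/4$ and $2P^2\ge\max\{Y,3Y-1\}$. Thus $Y\sigma(1+\sigma)/(2P^2)$ is at most $3/4$ for $Y\le1/2$, and at most $3Y/(4(3Y-1))$ for $Y\ge1/2$. In both cases it is at most $1-Y/2$; in the second case this amounts to $(2Y-1)(3Y-4)\le0$. So the first term is at most $(\sigma/Y)(1-Y/2)a^2$.
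\item The second term is at most $\sigma ae/2\le\sigma a^2/8+\sigma e^2/2$.
\item If $e>0$, then $(1+\sigma)(r+1)^2=(\sqrt{1+\mu}+\sqrt{1+\sigma})^2\ge(\sqrt2+1)^2\mu\ge16\mu/3$. As $P^2\le4Y$, the third term is at most $3Ye^2/(8\mu)$.
\end{itemize}
Let $I=\av{(\mu-\sigma)^2/\mu}$. Since $\av\mu=1$ and $\av{\mu-\sigma}=a$, the Cauchy--Schwarz inequality gives $I\ge a^2$. Summing \eqref{eq:three} and using $\mu(1+\mu)\le2$, we obtain
\begin{align*}
\av{\frac{1+\sigma}2D\gamma^2}&\le\Big(1-\frac{3Y}8\Big)a^2+\frac{3Y}8\,I+\av{\frac{\sigma e^2}2}\\
&\le I+\av{\frac{\sigma(\mu-\sigma)^2}{\mu(1+\mu)}}=\av{\sigma H}.
\end{align*}
Thus $\ell(1)\ge0$, and $Z\ge0$ in all cases. This establishes \eqref{eq:store} and proves the following theorem.

\begin{theorem}\label{th:many}
For Model SL with any $m\ge1$, any $c_1,\dots,c_m>0$ and any cost $C$ as in Section 1, suppose that no rival supplies more than half of the total output at the Stackelberg point. Then the rivals are non-manipulable and $\Lambda=V$.
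\end{theorem}

The hypothesis can be guaranteed by the rivals' costs alone.

\begin{corollary}
For Model SL with $m\ge2$, if $\max_ic_i\le(2m-3)\min_ic_i$, then the rivals are non-manipulable for every cost $C$ as in Section 1. In particular, this holds for identical rivals.
\end{corollary}

\begin{proof}
Suppose that some share at the Stackelberg point exceeds $1/2$. Then $2Q^2\min_ic_i<1$, so each of the other $m-1$ rivals has a share greater than $1/(2m-2)$. The shares would add up to more than $1$.
\end{proof}

Proposition \ref{pr:entry} and Theorems \ref{th:one} and \ref{th:many} leave one case of Model SL: $m\ge2$, $x^*>0$, and one rival has more than half of the market at the Stackelberg point. We have not settled this case.

\subsection{Model SB}

The equation $x=2c_1R(x+R)^2$ implies
\begin{equation}\label{eq:R}
R(x)\le\Big(\frac x{2c_1}\Big)^{1/3},\qquad R(x)\le\frac1{\sqrt{8c_1}} .
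\end{equation}
Let $0<\varepsilon<1$, and let firm $0$ repeat the block $x_j=\varepsilon^{4^{N-j}}$, $j=0,\dots,N$. For $j\ge1$ the output that meets $x_j$ is $R(x_j^4)\le x_j(\varepsilon/(2c_1))^{1/3}$. So the average profit is at least
$$\frac N{N+1}\cdot\frac1{1+(\varepsilon/(2c_1))^{1/3}}-C(\varepsilon).$$
Letting $N\to\infty$ and $\varepsilon\to0$ gives the following result.

\begin{theorem}\label{th:sb}
For Model SB, we have $\Lambda=1>V$ for every $c_1>0$ and every cost $C$ as in Section 1.
\end{theorem}

This plan relies on the fact that market revenue does not fall when outputs are small. The same opportunity is present in Model SL, and Theorem \ref{th:one} shows that it brings no long-run gain there.

\subsection{Model SA}

Fix $K$, $c_1$ and $q_1(0)$, and let $C(x)=c_0x^2$. By \eqref{eq:R}, the rival's output never exceeds $\bar q=\max\{q_1(0),(8c_1)^{-1/2}\}$. Put $X=(4c_0)^{-1/2}$, and let $N$ be the least positive integer with $(1-K)^N\bar q\le X$. Firm $0$ repeatedly stays idle for $N$ periods and then produces $X$ once. In that period its share is at least $1/2$ and its cost is $1/4$. Hence $\Lambda\ge1/(4(N+1))$, where $N=O(\log c_0)$ as $c_0\to\infty$.

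On the other hand, \eqref{eq:phi1} gives $\varphi(x)\le(2c_1x^2)^{1/3}$, so that $V=O(c_0^{-1/2})$. We have proved the last result.

\begin{theorem}\label{th:sa}
For Model SA with $C(x)=c_0x^2$, fix $K\in(0,1)$, $c_1>0$ and $q_1(0)$. Then there is $\kappa>0$ such that
$$\frac\Lambda V\ge\kappa\,\frac{\sqrt{c_0}}{\log c_0}$$
for all sufficiently large $c_0$. In particular, no adjustment proportion $K$ makes an adaptive player non-manipulable against all quadratic costs.
\end{theorem}

\end{document}
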